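# Learning Rewards in Strategic Games from Actions Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A strategic agent responds to its opponent's mixed strategy, but records of play contain only actions. Finite-sample guarantees for inverse reinforcement learning (IRL) against such an agent assume that the opponent's strategy is known, or is observed long enough to be estimated. We remove this assumption. Our data are $K$ plays of a logit follower, split into sessions of length $L$, each with its own hidden leader policy. We first characterize what such logs identify, and show that for almost every payoff matrix no finite $L$ determines the reward. The remaining ambiguity costs the leader $\exp(-L^2\log L+O(L^2))$ in the worst case, and an estimator built on Hermite's approximations of the exponential function attains this bound. This gives a sharp threshold: for $L\sim\alpha\sqrt{\log K/\log\log K}$, the worst-case minimax Stackelberg sub-optimality is $K^{-\min\{1,\alpha^2\}/2+o(1)}$. A constant factor above the threshold, a polynomial-time passive observer of sufficiently diverse play reaches the $K^{-1/2}$ rate of a leader who chooses and knows every policy. Finally, we separate static from dynamic games. Against a farsighted follower, sessions of length $O(\log K)$ suffice, and the exponent of the logarithm cannot be lowered.

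## 1 Introduction

An agency that wants to understand poachers usually holds years of records before it runs any experiment. The records say where the rangers went and where snares were found. They do not say from which distribution the patrols were drawn, although this is what the poachers reacted to. Data on inspections, markets and competitive sports have the same gap.

Bergerault, Kone and Ramponi (2026) asked when observed behavior determines a reward well enough to plan against it, a property they call *strategic identifiability*. They showed that a single policy pair can be insufficient, and gave an active algorithm with Stackelberg sub-optimality $\tilde O(K^{-1/2})$ after $K$ plays. Their learner both varies the leader's policy and knows it. Historical data often provide the variety, since different teams and seasons use different strategies. What they lack is knowledge of those strategies. We therefore ask:

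> *how long must each opponent be watched before actions alone reveal a strategically useful reward?*

We model the data as sessions of $L$ plays, each with a hidden leader policy. The natural approach substitutes empirical action frequencies for the policies in the likelihood. This is an incidental parameter problem (Neyman and Scott, 1948), in which plug-in estimators typically have bias of order $1/L$. That bias falls below $K^{-1/2}$ only when $L\gtrsim\sqrt K$. We show that the length actually needed is
$$L_\star:=\sqrt{\log K/\log\log K}.$$
Sessions this short are far from revealing any individual policy to accuracy $K^{-1/2}$.

**Contributions.**

- We determine, locally and exactly, which rewards are indistinguishable from infinitely many sessions. Only those integer combinations of the follower's payoffs that the leader cannot influence are identified (Theorem 1).
- We give a $2\times2$ game in which every algorithm has sub-optimality $\Omega(K^{-1/2}+(c/L)^{L^2})$, although any one of the logged policies would identify the reward if it were known (Theorem 2).
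- For every normal-form game, we construct estimators with errors $O(K^{-1/2}+L^{-cL^2})$ and $O(C^LK^{-1/2}+(C/L)^{L^2})$ (Theorem 3). This locates the threshold at $L_\star$, including its leading constant (Corollary 1).
- For Markov games with a farsighted follower, we show that $L=O(\log K)$ suffices and that, for each $\epsilon>0$, $L=(\log K)^{1-\epsilon}$ fails in some game (Theorem 4).

**Related work.** Guarantees for learning a quantal follower take the leader's policies as input (Haghtalab et al., 2016; Wu et al., 2022; Chen et al., 2023; Bergerault et al., 2026). Liao et al. (2025) work from action samples, but of one equilibrium, which can be estimated consistently. Our problem is closer to fixed-effects panel models, where approximate moment conditions are used to reduce bias (Dhaene and Weidner, 2023). Appendix A discusses these works and the origin of our tools.

## 2 Preliminaries and formal setup

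**Notation.** We write $\Delta(\mathcal X)$ for the distributions on $\mathcal X$, $\sigma(x)=(1+e^{-x})^{-1}$, and $(n)_j=n(n-1)\cdots(n-j+1)$. The Euclidean norm of a vector or tensor is $\|\cdot\|$. The constants $C,c>0$ may change from line to line and never depend on the number or length of the sessions.

### 2.1 Learning objective

We use the game model of Bergerault et al. (2026). The leader and the follower have finite action sets $\mathcal A$ and $\mathcal B$, each of size at least two. The leader's reward $r_1$ is known, with $|r_1|\le R_{\max}$. The follower's reward is $r_\omega(a,b)=\langle\phi(a,b),\omega\rangle$. The features are known and satisfy $\|\phi\|\le1$, while $\omega\in\Omega:=\{\tilde\omega\in\mathbb R^d:\|\tilde\omega\|\le S\}$ is unknown.

For $\mu\in\Delta(\mathcal A)$, let $\psi_\mu(b)=\sum_a\mu(a)\phi(a,b)$. The follower responds with
$$\nu_\mu^\omega(b)\propto\exp\big(\eta\langle\psi_\mu(b),\omega\rangle\big),$$
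where $\eta>0$ is known. Every action has probability at least $p_{\min}:=e^{-2\eta S}/|\mathcal B|$. Directions orthogonal to all differences $\phi(a,b)-\phi(a,b')$ affect no response, so we project them away and assume that these differences span $\mathbb R^d$.

**Definition 1 (Stackelberg sub-optimality).** Let $J_\omega(\mu)=\mathbb E_{\mu\otimes\nu^\omega_\mu}[r_1]$ and $\operatorname{SubOpt}_\omega(\mu)=\max_{\mu'}J_\omega(\mu')-J_\omega(\mu)$.

The derivative of $\nu_\mu^\omega$ in a direction $u$ has $\ell_1$ norm at most $\eta\|u\|$. As in the reward transfer lemma of Bergerault et al., any maximizer $\hat\mu$ of $J_{\hat\omega}$ therefore satisfies
$$\operatorname{SubOpt}_\omega(\hat\mu)\le2\max_\mu|J_\omega(\mu)-J_{\hat\omega}(\mu)|\le2\eta R_{\max}\|\hat\omega-\omega\|.\tag{1}$$
One accurate estimate thus serves every leader reward.

### 2.2 Modeling assumptions

**Assumption 1 (Action logs).** There are $N$ independent sessions, with arbitrary hidden policies $\mu_1,\dots,\mu_N$. Session $i$ consists of $L$ independent pairs $(a,b)\sim\mu_i\otimes\nu_{\mu_i}^\omega$. The learner sees only the $K=NL$ pairs, grouped by session.

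Some diversity is necessary even when the policies are known (Bergerault et al., 2026, Lemma 1). We measure it with their uniform coverage matrix, which for any ordering of $\mathcal B$ equals
$$M_\mu=|\mathcal B|^{-2}\sum_{b<b'}\big(\psi_\mu(b)-\psi_\mu(b')\big)^{\otimes2}.$$

**Assumption 2 (Coverage).** $\frac1N\sum_iM_{\mu_i}\succeq\lambda I$ for some $\lambda\in(0,1]$.

For a given game and $\lambda$, the minimax risk is
$$\mathfrak R(N,L)=\inf_{\hat\mu}\ \sup_{\omega,\ \mu_1,\dots,\mu_N}\mathbb E\big[\operatorname{SubOpt}_\omega(\hat\mu)\big],$$
where the supremum is over $\omega\in\Omega$ and the sequences that satisfy Assumption 2.

**Remark 1.** The model includes equilibrium demonstrations with many players. Take $\mathcal A$ to be the joint action set of all other players. Any logit equilibrium then satisfies Assumption 1, even if the other players' rewards and the selected equilibrium change between sessions.

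## 3 On reward identifiability from action logs

**Recovering the exact reward.** Suppose that the policies are drawn independently from an unknown law $\Pi$, and that $N=\infty$. The learner then knows the law $Q_{\omega,\Pi}$ of one session. The rewards it cannot exclude form the set
$$\mathcal I_L=\{\omega'\in\Omega:\ Q_{\omega',\Pi'}=Q_{\omega,\Pi}\text{ for some }\Pi'\}.$$

Call $v\in\mathbb Z^{\mathcal B}$ a *relation* of $\omega$ if $\sum_bv_b=0$, $\|v\|_1\le2L$, and $\sum_bv_br_\omega(a,b)$ does not depend on $a$. Define
$$\mathcal V_L=\Big\{\omega'\in\Omega:\ \sum_bv_br_{\omega'}(a,b)=\sum_bv_br_\omega(a,b)\text{ for every relation }v\text{ of }\omega\text{ and every }a\Big\}.$$

**Theorem 1 (What action logs identify).** *Let $L\ge2$, and let the support of $\Pi$ have nonempty interior in $\Delta(\mathcal A)$. Then $\mathcal I_L\subseteq\mathcal V_L$, and the two sets coincide in a neighborhood of $\omega$.*

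Almost every payoff matrix has no nonzero relation. For such a matrix, every reward close enough to $\omega$ explains the logs perfectly. With two follower actions, this happens whenever the follower reacts to the leader at all.

**Strategic identifiability.** The next theorem shows that this ambiguity affects decisions, and bounds its cost from below.

**Theorem 2 (Minimax lower bound).** *There are a $2\times2$ game, with $d=1$, $\eta=1$, $S=2$, $R_{\max}\le1$ and $\lambda=1/16$, and an absolute constant $c>0$, such that for all $N,L\ge1$,*
$$\mathfrak R(N,L)\ \ge\ \frac c{\sqrt K}+\Big(\frac cL\Big)^{L^2}.$$

Both proofs are in Appendix B. The second term does not decrease with $N$, but it decreases very quickly with $L$. We now show that this decay can be attained from finite samples.

## 4 Passive Stackelberg IRL in normal-form games

### 4.1 Combining Hermite–Padé approximation and U-statistics

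Fix a session with policy $\mu$ and two actions $b<b'$. Put
$$z(a)=\eta\big(\phi(a,b)-\phi(a,b')\big),\qquad\bar z=\mathbb E_{a\sim\mu}[z(a)].$$
A candidate $\tilde\omega$ predicts the log-odds $x=\langle\bar z,\tilde\omega\rangle$ of $b$ against $b'$. The true log-odds is $x'=\langle\bar z,\omega\rangle$.

Neither number is observed. However, the leader's actions give unbiased estimates of $x^j$ for $j\le L$. The follower's actions give unbiased estimates of about $L$ consecutive powers $e^{hx'}$, up to a common factor. We therefore look for a combination of the terms $x^je^{hx'}$ that behaves like $x-x'$.

Truncating the Taylor series of $e^x$ in $e^x-e^{x'}$ leaves an error of order $(C/L)^L$. It uses only about $L$ of the $L^2$ available terms. The following construction can use essentially all of them.

Let $m\ge2$ be even, let $1\le k\le m/2$, and let $\mathcal N=\{\pm\frac12,\dots,\pm(k-\frac12)\}$. Define
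$$R(\zeta)=\prod_{h\in\mathcal N}\Big(1-\frac\zeta h\Big)^{-m},\qquad p_{h,j}=\sqrt m\ \operatorname*{Res}_{\zeta=h}\ (\zeta-h)^jR(\zeta),\tag{2}$$
$$P(x,x')=\sum_{h\in\mathcal N}\sum_{j=0}^{m-1}p_{h,j}\frac{x^j}{j!}e^{hx'}.$$

**Lemma 1 (A stable Hermite approximant).** *For $0\le j<m$ we have $|p_{h,j}|\le3e^{-2(|h|-1/2)^2}$. Moreover, if $1\le X\le\sqrt m$ and $|x|,|x'|\le X$, then*
$$P(x,x')=w(x,x')\,(x-x')+\operatorname{err}(x,x'),\qquad w\ge\frac1{25},\qquad|\operatorname{err}|\le\Big(\frac{CX}m\Big)^{2km},$$
*where $C$ is an absolute constant.*

> **Proof roadmap.**
>
> (i) *Bias.* Each residue is a difference of two integrals along vertical lines. When $x=x'$, the sum telescopes to the two outermost lines. These contribute very little, because $R$ has $2km$ poles, counted with multiplicity, and no zeros.
>
> (ii) *Sign.* On each line, $R$ is a positive multiple of the characteristic function of a combination of Gamma variables. Every line integral is therefore nonnegative. Up to the bias, $P$ has the sign of $x-x'$ on the whole parameter range.
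>
> (iii) *Variance.* The coefficients of $P$ decay like a Gaussian in $h$ and factorially in $j$. This outweighs the exponential cost of estimating high powers.

### 4.2 An estimator that never sees a policy

The algorithm has two variants. The *stable* variant has optimal variance, and the *full-degree* variant has optimal bias. Both return $0$ if $L$ is below a constant $L_0(\eta,S,|\mathcal B|)$.

> **Algorithm 1: IRL from action logs**
>
> 1. Set $m=2\lfloor L/2\rfloor$. Set $k=\lfloor p_{\min}L/6\rfloor$ (stable) or $k=m/2$ (full-degree). Compute the coefficients (2).
> 2. For each session and each pair $b<b'$, let $n,n'$ be the numbers of plays of $b,b'$. For $h\in\mathcal N$, put $s=h+\frac12$ and
> $$Y_h=\frac{n!\,n'!}{(n-s)!\,(n'+s)!}\,\mathbf 1\{n-s\ge2k,\ n'+s\ge2k\}\quad\text{(stable)},$$
> $$Y_h=\frac{(n)_{k-1+s}\,(n')_{k-s}}{(L)_{2k-1}}\quad\text{(full-degree)}.$$
> 3. For the same session and pair, with leader actions $a_1,\dots,a_L$, put
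> $$U_j(\tilde\omega)=\binom Lj^{-1}\sum_{t_1<\dots<t_j}\ \prod_{l=1}^j\langle z(a_{t_l}),\tilde\omega\rangle.$$
> 4. Form the loss
> $$\ell(\tilde\omega)=\frac1N\sum_{\text{sessions}}\ \sum_{b<b'}\ \sum_{h\in\mathcal N}\ \sum_{j=1}^m\frac{p_{h,j-1}}{j!}\,Y_h\,U_j(\tilde\omega).$$
> 5. **Output** any approximate stationary point, that is, any $\hat\omega\in\Omega$ with $\langle\nabla\ell(\hat\omega),\hat\omega-\tilde\omega\rangle\le K^{-1/2}\|\hat\omega-\tilde\omega\|$ for all $\tilde\omega\in\Omega$.

**Theorem 3 (Upper bounds).** *There are $C,c>0$, depending only on $\eta$, $S$ and $|\mathcal B|$, such that under Assumptions 1 and 2,*
$$\mathbb E\|\hat\omega-\omega\|\le\frac C\lambda\Big(\frac1{\sqrt K}+L^{-cL^2}\Big)\qquad\text{(stable)},$$
$$\mathbb E\|\hat\omega-\omega\|\le\frac1\lambda\Big(\frac{C^L}{\sqrt K}+\Big(\frac CL\Big)^{L^2}\Big)\qquad\text{(full-degree)}.$$
*By (1), these bounds multiplied by $2\eta R_{\max}$ hold for the expected sub-optimality under every leader reward.*

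Lemma 1 is proved in Appendix C, and Theorem 3 in Appendix D.

**Corollary 1 (Sharp threshold).** *Let $K\to\infty$ and $L/L_\star\to\alpha\in(0,\infty)$. In every fixed game, and for every fixed $\lambda$,*
$$\mathfrak R(N,L)\le K^{-\frac12\min\{1,\alpha^2\}+o(1)},$$
*and equality holds in the game of Theorem 2. There is also a constant $C(\eta,S,|\mathcal B|)$ such that $\mathfrak R(N,L)=O(K^{-1/2})$ whenever $L\ge CL_\star$.*

*Proof.* We have $L^2\log L=(\alpha^2/2+o(1))\log K$ and $L^2=o(\log K)$. The first claim follows from Theorem 2 and the full-degree bound. The second follows from the stable bound. ∎

**Remark 2 (Computation).** The stable variant uses a number of arithmetic operations polynomial in $K$, $d$ and $|\mathcal B|$. Each $U_j$ is a normalized elementary symmetric polynomial. By Lemma 1 and Lemma 4 below, $\ell$ and its Hessian are bounded by $C$ on $\Omega$. Projected gradient descent therefore meets the condition of step 5 within $O(K)$ iterations. This concerns reward estimation only, not the subsequent planning.

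## 5 Dynamic games

Bergerault et al. (2026) list reward estimation from the trajectories of non-myopic agents among their open questions. We now consider that problem with hidden policies.

Take a Markov game of horizon $H$, with finitely many states arranged in layers and features $\phi(s,a,b)$. The leader commits to a Markov policy $\mu$, which induces an MDP for the follower. The follower plays the optimal entropy-regularized policy $\nu_\mu^\omega$ of that MDP, planning over the whole horizon. A session consists of $L$ independent trajectories, and $J_\omega$ is the leader's expected total reward. We define $\mathfrak R(N,L)$ as before, with the following in place of Assumption 2.

**Assumption 3 (Dynamic coverage).** In every session, each state is visited with probability at least $\rho>0$ per trajectory. Moreover, for all $\tilde\omega\in\Omega$,
$$\frac1N\sum_i\|\nu_{\mu_i}^{\tilde\omega}-\nu_{\mu_i}^\omega\|^2\ge\lambda\|\tilde\omega-\omega\|^2.$$

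The second condition says that the reward could be recovered stably if all policies were known.

**Theorem 4 (Farsighted followers need longer sessions).**

*(i) In every such game, an estimator that does not use the transition kernel achieves*
$$\mathbb E\|\hat\omega-\omega\|\le\frac C\lambda\big(K^{-1/2}+e^{-cL}\big),$$
*where $C,c$ depend on the game and on $\rho$. Hence $\mathfrak R(N,L)=O(K^{-1/2})$ for $L\ge C\log K$.*

*(ii) For every integer $q\ge4$, there are constants $\rho,\lambda,c>0$ and a game with horizon two, $q+2$ states, two actions per player and $d=2$, such that for all large $K$ and all $L\le(\log K)^{1-3/q}$,*
$$\mathfrak R(N,L)\ge K^{-1/2}\exp\big(c(\log K)^{1-2/q}\big).$$

The factor in (ii) exceeds every power of $\log K$. The rate $\tilde O(K^{-1/2})$ thus has a threshold $L=(\log K)^\beta$ with worst-case exponent $\beta=\frac12$ in static games and $\beta=1$ in dynamic games. The difference comes from the soft value $\log(1+e^x)$, which has complex branch points, whereas static odds are entire functions of the policy. The proof is in Appendix E.

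## 6 Conclusion

A logit follower's reward can be learned at the rate $K^{-1/2}$ without controlling or observing the strategies it faced. Given coverage, it is necessary in the worst case, and always sufficient, that each strategy last for $\Theta(\sqrt{\log K/\log\log K})$ plays. Farsighted followers can require almost the square of this length.

**Future directions.** Our results are sharp in $K$ and $L$, but the constants are not optimized and grow at least exponentially in $\eta S$. They would dominate $L_\star$ at practical sample sizes, and their best dependence on $\eta S$, $|\mathcal B|$ and $\lambda$ is open. For dynamic games we determine the worst-case exponent of the threshold, but not the threshold of each fixed game.

# Appendix

## A Previous work

**Reward learning in games.** Haghtalab et al. (2016) and Wu et al. (2022) recover a quantal follower's payoffs from a few known commitments. Chen et al. (2023) treat farsighted followers, and their offline datasets record the leader's policy with each trajectory. Bergerault et al. (2026) choose commitments by experimental design, and Villin et al. (2026) choose dynamics in a similar way. An and Du (2026) prove identifiability from actions when an agent responds to its opponents' realized actions, so that the relevant covariate is observed. In the econometrics of games, hidden differences between markets are usually modeled by finite mixtures (Aguirregabiria and Mira, 2019; Liu and Lin, 2026). We allow a different policy in every session.

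**Incidental parameters.** Hahn and Newey (2004) remove the leading $1/L$ bias in nonlinear panels. Bonhomme (2012) constructs exact moment conditions when they exist, and Dhaene and Weidner (2023) propose approximate ones when they do not. Our $P$ is an approximate moment condition in their sense, with explicit bias and variance. Chernozhukov et al. (2013) give conditions under which identified sets for average effects shrink exponentially with panel length. The perturbation step in Theorem 1 follows the idea behind Chamberlain's (2010) non-identification argument.

**Approximation tools.** Residues such as (2) are the type I Hermite–Padé approximants of transcendental number theory (Hermite, 1893; Mahler, 1932). Coman and Poletsky (2003) proved that the extremal constant for polynomials of total degree $n$ on the graph of $e^z$ is $\exp(\frac12n^2\log n+O(n^2))$. Lemma 3 is a real, bidegree version of one side of their estimate, proved in the manner of Turán (1984). The densities in Appendix C are Pólya frequency functions (Schoenberg, 1951). Unbiased estimation of a polynomial approximant, and the dual technique of moment matching, are standard in functional estimation (Lepski et al., 1999; Wu and Yang, 2016). Theorem 4(i) is an application of that method. What the sub-logarithmic threshold needs in addition is the sign and coefficient control of Lemma 1.

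## B Hardness results

### B.1 Proof of Theorem 1

Let $\mathcal F$ be the space of polynomial functions on $\Delta(\mathcal A)\times\Delta(\mathcal B)$ of degree at most $L$ in $\mu$ and at most $L$ in $\nu$. The probabilities of the possible session outcomes span $\mathcal F$. Write $f^\omega(\mu)=f(\mu,\nu_\mu^\omega)$. Then $Q_{\omega,\Pi}=Q_{\omega',\Pi'}$ if and only if
$$\mathbb E_\Pi[f^\omega]=\mathbb E_{\Pi'}[f^{\omega'}]\qquad\text{for all }f\in\mathcal F.\tag{3}$$
For a relation $v$, let $\beta_v=\eta\sum_bv_br_\omega(a,b)$. We use multi-index notation for monomials in $\nu$.

*The inclusion $\mathcal I_L\subseteq\mathcal V_L$.* Assume (3), and take a relation $v$ with positive and negative parts $v^+$ and $v^-$. Put
$$g(\mu)=\eta\sum_bv_b\langle\psi_\mu(b),\omega'\rangle-\beta_v,\qquad f(\mu,\nu)=g(\mu)\big(\nu^{v^+}-e^{\beta_v}\nu^{v^-}\big).$$
Then $f\in\mathcal F$ and $f^\omega\equiv0$. Also $f^{\omega'}$ is a positive function times $g(e^g-1)$, which is positive unless $g=0$. By (3), $g=0$ holds $\Pi'$-almost surely.

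Since $L\ge2$, we have $g^2\in\mathcal F$, so $\mathbb E_\Pi[g^2]=0$. The affine function $g$ vanishes on an open set, and hence everywhere. Thus $\omega'\in\mathcal V_L$.

*The local converse.* Let $\mathcal Z=\{f\in\mathcal F:f^\omega\equiv0\}$, and write $f\in\mathcal Z$ as $\sum_{|\alpha|=L}g_\alpha(\mu)\nu^\alpha$. Clearing the softmax denominator gives
$$\sum_\alpha g_\alpha(\mu)\exp\Big(\eta\sum_b\alpha_b\langle\psi_\mu(b),\omega\rangle\Big)\equiv0.$$
Two exponents differ by a constant exactly when $\alpha-\alpha'$ is a relation. Exponentials of affine functions with distinct linear parts are linearly independent over the polynomials. Hence, for each equivalence class with representative $\alpha_0$,
$$\sum_{\alpha\sim\alpha_0}g_\alpha\,e^{\beta_{\alpha-\alpha_0}}\equiv0.$$
Every $\omega'\in\mathcal V_L$ gives the relations the same constant values. So $f^{\omega'}\equiv0$ for all $f\in\mathcal Z$ and $\omega'\in\mathcal V_L$.

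Let $F$ be a vector whose entries form a basis of a complement of $\mathcal Z$ in $\mathcal F$. The entries of $F^\omega$ are linearly independent analytic functions. The matrix $G_{\omega'}=\mathbb E_\Pi[(F^{\omega'})^{\otimes2}]$ is therefore invertible at $\omega'=\omega$, and nearby. Define
$$u(\mu)=\big\langle F^{\omega'}(\mu),\ G_{\omega'}^{-1}\,\mathbb E_\Pi[F^\omega-F^{\omega'}]\big\rangle.$$
By continuity, $|u|\le1$ for $\omega'$ near $\omega$. For such $\omega'\in\mathcal V_L$, the nonnegative measure $d\Pi'=(1+u)\,d\Pi$ satisfies (3) for the entries of $F$ and for all of $\mathcal Z$. It thus satisfies (3) on $\mathcal F$. Taking $f=1$ shows that it is a probability measure. ∎

### B.2 Two lemmas

The first lemma applies to both static and dynamic games. Fix two parameters $\omega_\pm$ such that every leader policy has sub-optimality at least $g_0$ under one of them. Let $\mathcal X$ be a compact set of policies such that every sequence from $\mathcal X$ satisfies the coverage assumption.

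Let $Q_\pm(\mu)$ be the law of one session, or of a sufficient statistic of it, under $(\omega_\pm,\mu)$. Define:

- $D$, the $\ell_1$ distance between the convex hulls of $Q_+(\mathcal X)$ and $Q_-(\mathcal X)$;
- $\tau=\max_{\mu\in\mathcal X}\|Q_+(\mu)-Q_-(\mu)\|_1$;
- $Q_{\min}$, the smallest entry of any $Q_\pm(\mu)$ with $\mu\in\mathcal X$.

**Lemma 2 (Two mixtures).**

*(a) If $ND^2\le Q_{\min}/2$, and in particular if $D=0$, then $\mathfrak R(N,L)\ge g_0/4$.*

*(b) If $D>0$, there is a statistic $T$ with $1\le\|T\|_\infty\le2$ whose means $f_\pm(\mu)=\langle T,Q_\pm(\mu)\rangle$ satisfy $f_+-f_-\ge D$ and $|f_-|\le\tau$ on $\mathcal X$.*

*Proof.* (a) Draw the policies independently from mixing laws that attain $D$. If $D=0$, the two laws of the log agree. Otherwise each session contributes $\mathrm{KL}\le\chi^2\le D^2/Q_{\min}$. In both cases, Pinsker's inequality bounds the total variation distance between the two laws by $1/2$. Under one of them, the output has sub-optimality at least $g_0$ with probability at least $1/4$.

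(b) By the minimax theorem,
$$D=\max_{\|T\|_\infty\le1}\Big(\min_{\mathcal X}f_+-\max_{\mathcal X}f_-\Big).$$
The objective is positively homogeneous and is unchanged by adding a constant to $T$. A maximizer therefore has $\max T-\min T=2$. Subtracting $\max f_-$ from it gives $1\le\|T\|_\infty\le2$ and $f_-\le0<D\le f_+$. Since $f_+-f_-\le\tau$, we get $|f_-|\le\tau$. ∎

For a polynomial $g$, let $\|g\|_1$ be the sum of the absolute values of its coefficients.

**Lemma 3 (Exponential polynomials cannot be too small).** *Let $\omega\in[\frac12,\frac32]$ and $F(t)=\sum_{j=0}^Lg_j(t)e^{j\omega t}$ with $\deg g_j\le L$. Then, for an absolute constant $C$,*
$$\max_j\|g_j\|_1\le(CL)^{L^2}\max_{t\in[1/2,1]}|F(t)|.$$

*Proof.* Let $\delta=1/(4(L+1)^2)$, let $E$ be the shift $Eg(t)=g(t+\delta)$, and let $z_l=e^{l\omega\delta}\in[1,2]$ for $0\le l\le L$. Fix $j$ and set
$$A=\prod_{l\ne j}\Big(\frac{E-z_l}{z_j-z_l}\Big)^{L+1}.$$
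The operator $(E-z_l)^{L+1}$ annihilates $g_l(t)e^{l\omega t}$. Hence $AF=e^{j\omega t}\tilde g$, where
$$\tilde g=\prod_{l\ne j}\Big(1+\frac{z_j}{z_j-z_l}(E-1)\Big)^{L+1}g_j.\tag{4}$$

We have $|z_j-z_l|\ge|j-l|\delta/2$ and $\prod_{l\ne j}|j-l|\ge L!/2^L\ge(L/2e)^L$. So $A$ is a combination of shifts by at most $1/4$, whose coefficients have absolute sum at most
$$\Big(\frac{12e}{\delta L}\Big)^{L(L+1)}\le(CL)^{L^2}.$$
This bounds $|\tilde g|$ on $[\frac12,\frac34]$ by $(CL)^{L^2}\max|F|$. Lagrange interpolation at equally spaced points bounds $\|\tilde g\|_1$ by $C^L$ times the same quantity.

It remains to invert (4). On polynomials of degree at most $L$, the operator $E-1$ satisfies $(E-1)^{L+1}=0$ and has $\ell_1$ operator norm at most $(1+\delta)^L-1\le1$. There are $L(L+1)$ factors in (4), and $|z_j/(z_j-z_l)|\le4/\delta$. Expanding each inverse as a geometric series gives
$$\|g_j\|_1\le\sum_{n=0}^L\Big(\frac{4L(L+1)}\delta\Big)^n\|\tilde g\|_1\le C^{L^2}\|\tilde g\|_1.\qquad∎$$

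### B.3 Proof of Theorem 2

*The game.* Let $\mathcal A=\mathcal B=\{0,1\}$, $\phi(a,b)=ab$ and $r_1(a,b)=a(b-\sigma(1))$. With $t=\mu(1)$,
$$\nu_\mu^\omega(1)=\sigma(\omega t),\qquad M_\mu=t^2/4,\qquad J_\omega(t)=t\big(\sigma(\omega t)-\sigma(1)\big).$$
Every sequence from $\mathcal X=[\frac12,1]$ satisfies Assumption 2 with $\lambda=1/16$.

Let $\omega_\pm=1\pm\varepsilon$ with $0<\varepsilon\le\frac12$, and put $g_\pm=|\sigma(\omega_\pm)-\sigma(1)|\ge c\varepsilon$. Under $\omega_+$, the optimal value is $g_+$ and $J(t)\le tg_+$, so any $t\le\frac12$ loses at least $g_+/2$. Under $\omega_-$, the optimal value is $0$ and $J(t)\le-tg_-$, so any $t\ge\frac12$ loses at least $g_-/2$. We may thus take $g_0=c\varepsilon$. Also $\tau\le L\varepsilon$.

*The first term.* Let $t=1$ in every session, and let $\varepsilon=1/(2\sqrt K)$. The KL divergence between the two laws of the log is at most $K(2\varepsilon)^2/8\le\frac12$. As in Lemma 2(a), $\mathfrak R\ge c/\sqrt K$.

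*The second term.* The numbers $(i,j)$ of ones played by the two players form a sufficient statistic. Suppose that $D>0$, and take $T=(T_{ij})$ from Lemma 2(b). Then
$$(1+e^{\omega_-t})^Lf_-(t)=\sum_{j=0}^Lg_j(t)e^{j\omega_-t},\qquad g_j(t)=\binom Lj\sum_{i=0}^LT_{ij}\binom Lit^i(1-t)^{L-i}.$$
In the Bernstein basis, $t^l$ has coefficients $(i)_l/(L)_l\in[0,1]$. Hence $|T_{ij}|\le\|g_j\|_1$. By Lemma 3 and $|f_-|\le L\varepsilon$,
$$1\le\|T\|_\infty\le(CL)^{L^2}\,4^L\,L\varepsilon.$$
This is false for $\varepsilon=(c/L)^{L^2}$ with $c$ small enough. For that $\varepsilon$ we have $D=0$, and Lemma 2(a) gives $\mathfrak R\ge c\varepsilon$. Averaging the two lower bounds and decreasing $c$ completes the proof. ∎

## C Properties of the Hermite approximant

We prove Lemma 1.

**Line integrals.** For an integer $s$ with $|s|\le k$, put
$$I_s(x)=\frac1{2\pi}\int_{\mathbb R}e^{x(s+it)}R(s+it)\,dt.$$
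We have $R(s)>0$ because $m$ is even, and
$$R(s+it)=R(s)\prod_{h\in\mathcal N}\Big(1+\frac{it}{s-h}\Big)^{-m}.\tag{5}$$
Let $\Gamma_h$, $h\in\mathcal N$, be independent Gamma variables of shape $m$ and rate one. Let $f_s$ be the density of $\sum_h\Gamma_h/(s-h)$. The product in (5) is its Fourier transform, so
$$I_s(x)=e^{sx}R(s)f_s(x)\ge0.\tag{6}$$

For $0\le s<k$, cancellation gives
$$\frac{R(s+1)}{R(s)}=\Big(\frac{k-s-1/2}{k+s+1/2}\Big)^m\le e^{-m(2s+1)/k}.$$
Since $R$ is even, $R(0)=1$ and $m\ge2k$, it follows that $R(s)\le e^{-2s^2}$ for $|s|\le k$.

**Coefficients.** Each such $s$ has a pole at distance $\frac12$, and another at distance at most $\frac32$. By (5),
$$|R(s+it)|\le R(s)\,(1+4t^2)^{-m/2}\,(1+4t^2/9)^{-m/2}.$$
The residue in (2) is the difference of the normalized integrals of $(\zeta-h)^jR(\zeta)$ over the lines $\operatorname{Re}\zeta=h\pm\frac12$. On these lines, $|\zeta-h|^j\le(1+4t^2)^{m/2}$ for $j<m$. Moreover,
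$$\int(1+4t^2/9)^{-m/2}\,dt\le\int(1+2mt^2/9)^{-1}\,dt=\frac{3\pi}{\sqrt{2m}}.$$
Therefore
$$|p_{h,j}|\le\frac3{2\sqrt2}\Big(R(h+\tfrac12)+R(h-\tfrac12)\Big)\le3e^{-2(|h|-1/2)^2}.$$

**Decomposition.** The pole at $h$ has order $m$, so the residue theorem gives
$$e^{hx}\sum_{j<m}p_{h,j}\frac{x^j}{j!}=\sqrt m\ \operatorname*{Res}_{\zeta=h}\ e^{x\zeta}R(\zeta)=\sqrt m\,\big(I_{h+1/2}(x)-I_{h-1/2}(x)\big).$$
Multiply by $u^h$, where $u=e^{x'-x}$, and sum over $h$. Collecting the coefficient of each $I_s$ yields
$$P(x,x')=2\sinh\Big(\frac{x-x'}2\Big)\sqrt m\sum_{|s|<k}u^sI_s(x)+\underbrace{\sqrt m\,\big(u^{k-1/2}I_k(x)-u^{1/2-k}I_{-k}(x)\big)}_{\operatorname{err}(x,x')}.$$
By (6), the first term equals $w\cdot(x-x')$ with $w\ge\sqrt m\,f_0(x)$.

**The slope.** We have $R(it)=\prod_{j=1}^k\big(1+t^2/(j-\frac12)^2\big)^{-m}$ and $\sum_{j\ge1}(j-\frac12)^{-2}=\pi^2/2$. Hence
$$e^{-\pi^2mt^2/2}\le R(it)\le(1+4t^2)^{-m}.$$
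Fourier inversion gives
$$f_0(0)\ge\frac1{\pi\sqrt{2\pi m}},\qquad|f_0'|\le\frac1{8\pi(m-1)}\le\frac1{4\pi m}.$$
For $|x|\le\sqrt m$, we obtain $w\ge\frac1{\pi\sqrt{2\pi}}-\frac1{4\pi}>\frac1{25}$.

**The error.** Put $n=2km$. The density $f_k$ is a convolution of $n$ exponential densities, in which each rate $k-h>0$ occurs $m$ times. Bounding each density by its rate gives
$$f_k(x)\le\frac{|x|^{n-1}}{(n-1)!}\prod_h(k-h)^m.$$
Since $R(k)=\prod_h(|h|/(k-h))^m$, equation (6) implies
$$I_k(x)\le e^{kX}\frac{k^nX^{n-1}}{(n-1)!}\le n\,e^{kX}\Big(\frac{eX}{2m}\Big)^n.$$
The same bound holds for $I_{-k}(x)=I_k(-x)$. Finally, $u^{\pm(k-1/2)}\le e^{2kX}$ and $2\sqrt m\,n\,e^{3kX}\le C^n$. Thus $|\operatorname{err}|\le(CX/m)^{2km}$. ∎

## D Analysis of the main algorithm

In this section, constants depend only on $\eta$, $S$ and $|\mathcal B|$. Put $X=\max\{1,2\eta S\}$. Choose $L_0$ so that $L\ge L_0$ implies $m\ge X^2$ and $p_{\min}L\ge16$. For bounded $L$, Theorem 3 follows from $\|\hat\omega-\omega\|\le2S$ by enlarging $C$. We may therefore assume that $L$ is large.

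### D.1 Estimating powers of the odds

**Lemma 4.** *Fix a session and a pair $b<b'$ with log-odds $x'$. There is a number $W$, independent of $h$, such that $\mathbb E[Y_h]=We^{hx'}$ for all $h\in\mathcal N$. Moreover:*

- *in the full-degree variant, $p_{\min}^L\le W\le1$ and $0\le Y_h\le1$;*
- *in the stable variant, $c\le W\le C$, $0\le Y_h\le C^{1+|h|}$ and $\operatorname{Var}(Y_h)\le C^{1+|h|}/L$.*

*Proof.* In the full-degree variant, $Y_h$ is the fraction of ordered tuples of $2k-1$ distinct plays that match a fixed pattern. Its mean is $\nu(b)^{k-1+s}\nu(b')^{k-s}$, so $W=(\nu(b)\nu(b'))^{k-1/2}$.

Consider the stable variant. On the support of $Y_h$, the multinomial formula gives
$$Y_h(n,n')\,\mathbb P(n,n')=e^{sx'}\,\mathbb P(n-s,n'+s).$$
Since $|s|\le k$, every feasible pair of counts with both entries at least $2k$ appears exactly once on the right. Hence
$$W=e^{x'/2}\,\mathbb P\big(\min\{n,n'\}\ge2k\big).$$
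Both counts have mean at least $p_{\min}L\ge6k$. By Chebyshev's inequality,
$$\mathbb P\big(\min\{n,n'\}<3k\big)\le\frac8{p_{\min}L}\le\frac12,\tag{7}$$
which gives $c\le W\le C$.

On its support, $Y_h$ is a ratio of two products of $|s|$ integers. Each integer is a fixed shift of $n$ or $n'$ and lies in $[k,L]$. Let $\tilde Y_h$ be the same ratio without the indicator, with each integer clipped to $[k,L]$. Both variables are at most $(L/k)^{|s|}$, and $L/k\le12/p_{\min}$.

Changing one follower action changes $\log\tilde Y_h$ by at most $2|s|/k$. It thus changes $\tilde Y_h$ by at most $C^{1+|h|}/L$. Fact 1 of Appendix F gives $\operatorname{Var}(\tilde Y_h)\le C^{1+|h|}/L$. Since $Y_h=\tilde Y_h$ outside the event in (7), a bound of the same form holds for $Y_h$. ∎

### D.2 Proof of Theorem 3

**The expected gradient.** Let $\bar\ell(\tilde\omega)=\mathbb E[\ell(\tilde\omega)]$. Within a session, the two players' actions are independent, and $\mathbb E[U_j(\tilde\omega)]=\langle\bar z,\tilde\omega\rangle^j$. By Lemma 4,
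$$\nabla\bar\ell(\tilde\omega)=\frac1N\sum_{\text{sessions}}\ \sum_{b<b'}W\,P\big(\langle\bar z,\tilde\omega\rangle,\langle\bar z,\omega\rangle\big)\,\bar z,$$
where $W$ and $\bar z$ depend on the session and the pair.

Let $W_{\min}$ be the lower bound on $W$ in Lemma 4, and let $\epsilon=(CX/m)^{2km}$. We have $\sum_{b<b'}\bar z^{\otimes2}=\eta^2|\mathcal B|^2M_\mu$. Lemma 1 and Assumption 2 then give, for every $\tilde\omega\in\Omega$,
$$\langle\nabla\bar\ell(\tilde\omega),\tilde\omega-\omega\rangle\ge c\lambda W_{\min}\|\tilde\omega-\omega\|^2-C\epsilon\|\tilde\omega-\omega\|.$$
Let $\xi=\sup_\Omega\|\nabla\ell-\nabla\bar\ell\|$. Applying this inequality at $\hat\omega$, and the condition of step 5 at $\omega$, we obtain
$$\|\hat\omega-\omega\|\le\frac C{\lambda W_{\min}}\big(\xi+\epsilon+K^{-1/2}\big).\tag{8}$$

**The fluctuation.** Write $U_j(\tilde\omega)=\langle\mathbf U_j,\tilde\omega^{\otimes j}\rangle$. Here $\mathbf U_j$ is the average of $z(a_{t_1})\otimes\dots\otimes z(a_{t_j})$ over ordered tuples of distinct indices. We have $\|\mathbf U_j\|\le(2\eta)^j$, and each action enters a fraction $j/L$ of the terms. By Fact 1,
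$$\mathbb E\|\mathbf U_j-\mathbb E\mathbf U_j\|^2\le2j^2(2\eta)^{2j}/L.$$

For a fixed pair $b<b'$, let $Z_{h,j}$ be the average over sessions of $Y_h\mathbf U_j-\mathbb E[Y_h\mathbf U_j]$. The sessions are independent, so Lemma 4 gives
$$\mathbb E\|Z_{h,j}\|\le\frac{C^{1+|h|}\,j\,(2\eta)^j}{\sqrt{NL}}\quad\text{(stable)},\qquad\mathbb E\|Z_{h,j}\|\le\frac{(2\eta)^j}{\sqrt N}\quad\text{(full-degree)}.$$
Differentiating the loss term by term,
$$\xi\le\sum_{b<b'}\ \sum_{h\in\mathcal N}\ \sum_{j=1}^m|p_{h,j-1}|\,\frac{S^{j-1}}{(j-1)!}\,\|Z_{h,j}\|.$$
The sum over $h$ is bounded independently of $k$, by the Gaussian decay in Lemma 1. The sum over $j$ is bounded independently of $m$, by the factorial. Hence $\mathbb E[\xi]\le C/\sqrt K$ in the stable variant, and $\mathbb E[\xi]\le C/\sqrt N$ in the full-degree variant.

**Conclusion.** In the stable variant, $W_{\min}\ge c$ and $2km\ge cL^2$, so $\epsilon\le L^{-cL^2}$ for large $L$. In the full-degree variant, $W_{\min}\ge p_{\min}^L$ and $2km=m^2\ge(L-1)^2$. Since $L^{2L}\le C^{L^2}$, this gives $\epsilon/W_{\min}\le(C/L)^{L^2}$. Substituting into (8) proves both bounds. ∎

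## E Analysis of dynamic games

### E.1 Proof of Theorem 4(i)

**An analytic loss.** Encode a trajectory by the indicator vector $o$ of its transitions $(s,a,b,s')$, adding a terminal state. Then $\|o\|^2=H$. Let $p_i=\mathbb E[o]$ in session $i$. The follower's action probabilities are bounded below. Hence, for some $\rho'>0$, every $p_i$ lies in the compact convex set
$$\mathcal K=\{p:\ 0\le p\le1,\ \ p(s,b)\ge\rho'\text{ for all }s,b\},$$
where omitted arguments are summed over.

The ratios $p(s,a,b)/p(s,b)$ and $p(s,b,s')/p(s,b)$ determine the features and transitions of the follower's MDP. Let $\nu(p,\tilde\omega)$ be its soft-optimal policy under $\tilde\omega$, computed by backward induction. Define
$$F(p,\tilde\omega)=\sum_{s,b}\Big(\nu(p,\tilde\omega)(b\mid s)-\frac{p(s,b)}{p(s)}\Big)^2,\qquad\bar F(\tilde\omega)=\frac1N\sum_iF(p_i,\tilde\omega).$$
Then $\bar F(\omega)=0$, and Assumption 3 gives $\bar F(\tilde\omega)\ge\lambda\|\tilde\omega-\omega\|^2$.

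The function $F$ is real-analytic near $\mathcal K\times\Omega$. For some $\delta>0$, it is therefore holomorphic near the product $\mathcal K_\delta\times\Omega_\delta$ of the closed complex $\delta$-neighborhoods. By Fact 2, there is a real polynomial $F_n$ of degree at most $n$ with $|F-F_n|\le Ce^{-cn}$ on that product. Take $n=\lfloor\gamma L\rfloor$, for a small constant $\gamma\in(0,1)$.

**The estimator.** In $F_n$, replace each $p^{\otimes j}$ by the average of $o_{t_1}\otimes\dots\otimes o_{t_j}$ over distinct trajectories of session $i$. Call the result $\hat F_i(\tilde\omega)$. Let $\hat\omega$ minimize $\ell=\frac1N\sum_i\hat F_i$ over $\Omega$.

Expanding around $p_i$ gives
$$\hat F_i(\tilde\omega)-F_n(p_i,\tilde\omega)=\sum_{j=1}^n\Big\langle\frac{\nabla_p^jF_n(p_i,\tilde\omega)}{j!},\ \mathbf V_j\Big\rangle,$$
where $\mathbf V_j$ is the same average formed from the centered vectors $o_t-p_i$. Each $\mathbf V_j$ has mean zero, and its terms with different index sets are orthogonal. Hence
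$$\mathbb E\|\mathbf V_j\|^2\le H^j\binom Lj^{-1}\le(Hj/L)^j.$$
By Cauchy's estimates, the $j$-th Taylor coefficient has norm at most $C^j$, uniformly in $n$ and in $\tilde\omega\in\Omega_\delta$. If $\gamma\le1/(4C^2H)$, the standard deviation of $\hat F_i(\tilde\omega)$ is at most
$$\sum_{j=1}^n(C^2Hj/L)^{j/2}\le C'/\sqrt L.$$

**The error.** The gradient of a holomorphic function is bounded on $\Omega$ by a constant times its $L^2(\Omega_\delta)$ norm. Applying this to $\ell-\bar F$ and using the independence of the sessions,
$$\mathbb E\Big[\sup_\Omega\|\nabla(\ell-\bar F)\|\Big]\le C\big(K^{-1/2}+e^{-cL}\big).$$
Since $\ell(\hat\omega)\le\ell(\omega)$,
$$\lambda\|\hat\omega-\omega\|^2\le(\bar F-\ell)(\hat\omega)-(\bar F-\ell)(\omega)\le\|\hat\omega-\omega\|\,\sup_\Omega\|\nabla(\ell-\bar F)\|.$$
This proves the bound on $\hat\omega$. The leader's value is smooth in $(\mu,\omega)$ on a compact set, so the argument of (1) gives the bound on $\mathfrak R$. ∎

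### E.2 Proof of Theorem 4(ii)

In this section, constants depend only on $q$.

**The game.** Both players have actions $\{0,1\}$, with $\eta=1$ and $S=2$. The initial state is $s_0$, and the second-step states are $1,\dots,q$ and $\bot$. The features are
$$\phi(s_0,a,b)=(b,0),\qquad\phi(j,a,b)=(0,ab),\qquad\phi(\bot,a,b)=0.$$
Let $\gamma_j=2^{j/(q+1)}/(4q)$. From $s_0$, the game moves to state $j$ with probability $1/(4q)+\gamma_jb$, and otherwise to $\bot$.

Let $\omega_\pm=(\pm\varepsilon,1)$ with $0<\varepsilon\le\frac12$, and write $t_j=\mu(1\mid j)$. In state $j$, the follower plays $1$ with probability $\sigma(t_j)$ and has soft value $\log(1+e^{t_j})$. Its soft value in $\bot$ is $\log2$. Its odds at $s_0$ are therefore
$$y_\pm(t)=e^{\pm\varepsilon+v(t)},\qquad v(t)=\sum_j\gamma_j\log\frac{1+e^{t_j}}2.$$

The leader receives $a\,(b-\sigma(v(\mathbf 1)))$ at $s_0$, and nothing afterwards. Since $v(t)\le v(\mathbf 1)$, the argument of Appendix B.3, applied to $\mu(1\mid s_0)$, gives $g_0=c\varepsilon$.

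Let $\mathcal X$ consist of the policies with $t\in[\frac14,\frac34]^q$ that are uniform at $s_0$ and $\bot$. For each of them, the log-odds in state $1$ determines the second coordinate of the parameter. The log-odds at $s_0$ then determines the first. Both steps are Lipschitz and all log-odds are bounded, so Assumption 3 holds with constant $\rho$ and $\lambda$. Also $\tau\le L\varepsilon$ and $Q_{\min}\ge c^L$.

We will prove that
$$D\le(CL)^L\varepsilon^{1+\kappa},\qquad\text{where }\kappa=cL^{-2/q}\le1.\tag{9}$$

Assume that $D>0$, and take $T$ from Lemma 2(b). Clearing denominators in the session probabilities gives
$$f_\pm(t)=\frac{G(t,y_\pm(t))}{(1+y_\pm(t))^L\prod_j(1+e^{t_j})^L},\qquad G(t,y)=\sum_{n=0}^LG_n(t)\,y^n.\tag{10}$$
The functions $G_n$ are entire, are the same for both signs, and satisfy $|G_n(t)|\le C^L$ when all $|t_j|\le4$. Since $|f_-|\le\tau$, we have $|G(t,y_-(t))|\le C^L\varepsilon$ on $\mathcal X$. We transfer this smallness to the coefficients $G_n(t^*)$, where $t^*=(\frac12,\dots,\frac12)$.

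**Step 1: other branches of the soft value.** Let $\mathbb D$ be the unit disc, and let $\mathcal U=\{|z|<4\}\setminus\{\pm i\pi\}$. Let $\chi:\mathbb D\to\mathcal U$ be the universal covering map with $\chi(0)=\frac12$ and $\chi'(0)>0$. By uniqueness, it commutes with conjugation. It thus maps some interval $[-r_0,r_0]$, with $0<r_0<\frac12$, into $[\frac14,\frac34]$.

The function $(1+e^\chi)/2$ has no zero. It has a holomorphic logarithm $\Lambda$ that is real on the real axis, and $\operatorname{Re}\Lambda$ is bounded above. Since all $\gamma_j$ are positive, the holomorphic function
$$\Phi(z)=G\Big(\chi(z_1),\dots,\chi(z_q),\ e^{-\varepsilon+\sum_j\gamma_j\Lambda(z_j)}\Big)$$
is bounded by $C^L$ on $\mathbb D^q$, and by $C^L\varepsilon$ on $[-r_0,r_0]^q$.

For an integer $w\ge0$, follow a fixed path from $\frac12$ to $i\pi+\frac1{2e}$, circle $i\pi$ counterclockwise $w$ times, and return along the same path. The lift of this loop from $0$ ends at a point $\zeta_w$ with
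$$\chi(\zeta_w)=\tfrac12,\qquad\Lambda(\zeta_w)=\Lambda(0)+2\pi iw.$$
The map $u\mapsto i\pi+e^u/2$ sends the left half-plane into $\mathcal U$, and lifts to a holomorphic map into $\mathbb D$. In the half-plane, the hyperbolic distance from $-1$ to $-1+2\pi iw$ is $2\operatorname{arcsinh}(\pi w)$. By the Schwarz–Pick lemma,
$$\log\frac{1+|\zeta_w|}{1-|\zeta_w|}\le2\log(1+w)+C,\qquad\text{so}\qquad1-|\zeta_w|\ge\frac c{(1+w)^2}.$$

**Step 2: continuation in all coordinates at once.** Let $\bar w=\lceil L^{1/q}\rceil$ and $w\in\{0,\dots,\bar w\}^q$. Set $s=1-c/\bar w^2$, with $c$ small enough that $s\ge\frac12$ and $|\zeta_{w_j}|\le s^2$ for all $j$.

For $a\in[-1,1]$, let $B_a(z)=z(z+a)/(1+az)$. This function maps $\mathbb D$ into itself and $[-r_0,r_0]$ into itself, and $|B_a(is)|\ge s^2$. As $a$ runs from $-1$ to $1$, the point $B_a(is)$ moves continuously from $-is$ to $is$. It therefore meets every line through the origin.

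We can thus choose $a_j,\beta_j\in[-1,1]$ with $\beta_jB_{a_j}(is)=\zeta_{w_j}$. Apply Fact 3 to $z\mapsto\Phi(\beta_1B_{a_1}(z),\dots,\beta_qB_{a_q}(z))$ at $z=is$. This gives
$$\big|G\big(t^*,\ y_-(t^*)\,e^{2\pi i\langle\gamma,w\rangle}\big)\big|\le C^L\varepsilon^\kappa.\tag{11}$$

**Step 3: interpolation.** Take distinct $w,w'\in\{0,\dots,\bar w\}^q$, and let $n_0$ be the integer nearest to $\langle\gamma,w-w'\rangle$. Then $4q(\langle\gamma,w-w'\rangle-n_0)$ is a nonzero algebraic integer in $\mathbb Q(2^{1/(q+1)})$. Its norm is a nonzero integer, and its images under the $q$ other embeddings are $O(\bar w)$. Its absolute value is therefore at least $c\bar w^{-q}\ge c/L$.

So (11) holds at $(\bar w+1)^q\ge L+1$ bounded values of $y$, at mutual distance at least $c/L$. Lagrange interpolation in $y$ gives
$$|G_n(t^*)|\le(CL)^L\varepsilon^\kappa\qquad\text{for all }n.$$
For $y>0$, the derivative of $y^n/(1+y)^L$ with respect to $\log y$ is at most $L$ in absolute value. By (10),
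$$D\le f_+(t^*)-f_-(t^*)\le2\varepsilon L\sum_n|G_n(t^*)|,$$
which proves (9).

**Conclusion.** Define $\varepsilon$ by $\varepsilon^{1+\kappa}=(C'L)^{-L}K^{-1/2}$, with $C'$ large. Then $\varepsilon\le\frac12$, and (9) gives $ND^2\le Q_{\min}/2$. By Lemma 2(a), $\mathfrak R\ge c\varepsilon$. Moreover,
$$\log\big(\varepsilon\sqrt K\big)\ge\frac\kappa4\log K-L\log(C'L).$$
If $L\le(\log K)^{1-3/q}$, the first term is at least $c(\log K)^{1-2/q}$, and the second is of smaller order. ∎

## F Useful results

**Fact 1 (Efron–Stein inequality).** *Let $g$ be a function of $L$ independent variables with values in a Euclidean space. If changing one variable changes $g$ by at most $\delta$ in norm, then $\mathbb E\|g-\mathbb Eg\|^2\le L\delta^2/2$.*

This is the inequality of Efron and Stein (1981), summed over coordinates.

**Fact 2 (Bernstein–Walsh–Siciak theorem; Siciak, 1981).** *If $F$ is holomorphic near a compact convex subset $E$ of a complex Euclidean space, there are $C,c>0$ and polynomials $F_n$ of degree at most $n$ with $\sup_E|F-F_n|\le Ce^{-cn}$.*

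If $E$ is invariant under conjugation and $F$ commutes with conjugation, we may take the real parts of the coefficients of $F_n$.

**Fact 3 (Two-constants theorem; Ransford, 1995).** *For $0<r_0<\frac12$ there is $c>0$ with the following property. Let $g$ be holomorphic on $\mathbb D$, with $|g|\le A$ on $\mathbb D$ and $|g|\le A\varepsilon$ on $[-r_0,r_0]$, where $\varepsilon\le1$. Then $|g(z)|\le A\varepsilon^{c(1-|z|)}$ for $\frac12\le|z|<1$.*

The two-constants theorem gives this bound with the exponent equal to the harmonic measure of the slit $[-r_0,r_0]$ at $z$. That measure is bounded below on the circle $|z|=\frac12$. By the maximum principle, it is at least $c\log(1/|z|)\ge c(1-|z|)$ on the annulus.
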